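\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sP}{\mathsf{P}}

\begin{document}
\title{The Exact Privacy Cost of Quantized Federated Learning over Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL) over wireless links, each update must be turned into a short message that is both accurate and differentially private. Existing designs fix a family of mechanisms, such as level quantization with Binomial noise, and tune its parameters. This article determines the optimum over all protocols that act on the updates. We allow any finite codebook, any norm for the sensitivity $\Delta$ of the updates, and any convex per-round accuracy requirement. We first prove that, as the number of rounds $T$ grows with $\Delta\sqrt T$ fixed, the best achievable $(\epsilon,\delta)$ curve is exactly that of a Gaussian mechanism with parameter $2\Omega\Delta\sqrt T$. Here $\Omega$ is the value of a one-round problem. A memoryless mechanism attains this curve, and no protocol with memory improves on it. We then transform the one-round problem into an eigenvalue problem for reversible Markov chains, whose eigenvectors give an optimal tracing attack. Finally, we use the transformed problem to privatize an arbitrary $b$-bit quantizer of $d$-dimensional updates without adding any bits. Up to logarithmic factors, its input is moved by $\Delta\sqrt{Tb+d}/\epsilon$ in the per-coordinate norm, the spectral norm, or any $\ell_p$ norm with $p\ge2$. The Gaussian and exponential mechanisms give $\Delta\sqrt{Td}/\epsilon$ and $\Delta b\sqrt T/\epsilon$, respectively. The factor $\sqrt b$ cannot be improved in any norm.
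\end{abstract}

\begin{IEEEkeywords}
Differential privacy, federated learning, quantization, composition, tracing attack, Markov type, convergence rate.
\end{IEEEkeywords}

\section{Introduction}
Federated Learning (FL) trains a model through many rounds of exchange between data holders and a server. Over a wireless network, the link capacity limits the number of bits in each message. The messages also leak information about the data, and this leakage accumulates from round to round. A designer must therefore choose a randomized quantizer that keeps the learning accurate while meeting a Differential Privacy (DP) budget for the whole training process.

Many such quantizers have been proposed. The authors in \cite{cpsgd} added Binomial noise to stochastically rounded gradients. The authors in \cite{source}, whose work is our starting point, tightened the privacy estimate of that mechanism and optimized its parameters jointly with the transmit power. Other designs use discrete Gaussian noise \cite{ddg}, Poisson binomial encoding \cite{pbm}, coordinate subsampling \cite{csgm,sstq}, or numerically optimized transition probabilities \cite{imvu}. These works either optimize within a chosen family or establish order-optimal rates for mean estimation.

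A second line of work studies privacy under composition. The accumulated privacy loss of given mechanisms is well understood \cite{kov,gdp}. For real-valued queries, the authors in \cite{cactus,schrodinger} optimized a mechanism that is repeated independently, and identified the best additive noise at small sensitivity with a Schr\"odinger ground state. The authors in \cite{dsz} proved a Cram\'er--Rao type limit for a class of additive noises. Lower bounds that also cover correlated answers come from fingerprinting and score attacks \cite{buv,su,score}. Such attacks are built for one problem at a time and usually lose constant factors.

Less is known about privatizing an \emph{arbitrary} $b$-bit quantizer. Adding Gaussian noise moves its input by an amount proportional to $\sqrt d$. The exponential mechanism \cite{expmech}, applied to communication protocols in \cite{twoparty}, moves it by an amount proportional to $b$. Square-root dependence on the description length is known for query release, through projection and multiplicative weights \cite{ntz,bbns}. Those arguments use the structure of the estimation problem.

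Two questions are thus left open. What is the best privacy that \emph{any} protocol can provide for a given codebook and accuracy? How does this optimum depend on the number of bits? Our contributions are as follows:
\begin{itemize}
\item Determine the optimal many-round privacy curve, including its constant, for every finite codebook, sensitivity norm, and convex accuracy requirement (Theorem~\ref{thm:exact}). The converse holds for protocols with arbitrary memory.
\item Transform the design problem into an eigenvalue problem with no duality gap (Theorem~\ref{thm:dual}). This yields an asymptotically optimal tracing attack for every accuracy requirement.
\item Design an algorithm for a finite number of rounds that is nearly optimal for each individual quantizer (Theorem~\ref{thm:finite}).
\item Prove that the privacy cost of a $b$-bit quantizer grows at most as $\sqrt b$, up to a factor that depends only on the norm, and that this is tight (Theorem~\ref{thm:sqrt}). The factor is $O(\sqrt{\ln d})$ for the per-coordinate gradient bound used in \cite{source}.
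\end{itemize}

Several of our tools come from other areas. Relaxing a Hellinger affinity problem to nonnegative functions, and the multiplicativity of that relaxation, appear in work on parallel repetition \cite{barak,dinur}. Optimizing an eigenvalue over reversible chains follows \cite{boyd}. The slow displacement of reversible chains is Ball's Markov type \cite{ball}, which we use through the martingale decomposition in \cite{npss}. A square-root law for random partitions of finite subsets of $L_p$ was proved in \cite{naorren}.

Section~\ref{s:model} gives the model, the exact privacy budget, and the convergence analysis. Section~\ref{s:problem} transforms and solves the design problem. Section~\ref{s:eval} evaluates two standard designs, and Section~\ref{s:concl} concludes. All proofs are in the appendices.

\section{System Model and Convergence Analysis}\label{s:model}
\subsection{Federated Learning over a Wireless Link}
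A loss $F(w)$, $w\in\R^d$, is minimized over $T$ rounds. We follow one \emph{sender}. It may be a device that protects its records from the server, or a trusted edge server that protects the devices whose gradients it averages.

In round $t$, the sender computes an update $y_t$ from its data and the earlier messages. The update lies in a convex set $\cY\subseteq\R^d$ with more than one point. We fix a norm $\|\cdot\|$ and a \emph{sensitivity} $\Delta$. Two update rules are \emph{neighbors} if
\begin{equation}\label{eq:sens}
\|y_t-y_t'\|\le\Delta
\end{equation}
for every $t$ and every history of messages. For example, if $y_t$ is the average of $n$ gradients clipped to norm $G$, replacing one contributor gives $\Delta=2G/n$.

The sender transmits a message $A_t$ from an alphabet $\cA$ of size at most $2^b$. For bandwidth $W$, slot length $T_0$, and signal-to-noise ratio $\mathrm{SNR}$, the link supports $b\le WT_0\log_2(1+\mathrm{SNR})$.

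A \emph{protocol} is any randomized rule that produces $A_t$ from $y_1,\dots,y_t$. It may keep memory and correlate its randomness across rounds. It is $(\epsilon,\delta)$-DP if the transcripts $\mathbf A,\mathbf A'$ under any two neighbors satisfy
\[
\Pr[\mathbf A\in E]\le e^\epsilon\Pr[\mathbf A'\in E]+\delta\quad\text{for all }E.
\]
As in \cite{source,cpsgd}, the protocol sees the data only through the updates, and its privacy rests only on \eqref{eq:sens}.

\subsection{Quantization and Privacy}
An \emph{accuracy requirement} assigns to each $y\in\cY$ a nonempty closed convex set $\cS(y)$ of distributions on $\cA$. Two cases are of particular interest.
\begin{enumerate}
\item \textbf{\textit{Variance requirement:}} Message $a$ is decoded to $c_a\in\R^d$. The set $\cS(y)$ consists of the laws of $A$ with $\E c_A=y$ and $\E\|c_A-y\|_2^2\le d\sigma^2$. The Binomial mechanism is designed for this requirement.
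\item \textbf{\textit{Radius requirement:}} Here $\cY=\R^d$, and $Q:\R^d\to\cA$ is an arbitrary quantizer. The set $\cS(y)$ consists of the laws supported on $\{Q(z):\|z-y\|\le R\}$. Thus the message is what $Q$ would send for a nearby update.
\end{enumerate}
A protocol is \emph{$\beta$-accurate} if, for all update rules and all $t$, the conditional law of $A_t$ given $A_1,\dots,A_{t-1}$ is within total variation distance $\beta$ of $\cS(y_t)$.

For distributions $p,p'$ on $\cA$, the sum $\sum_a\sqrt{p_ap'_a}$ is their \emph{affinity}, and we write
\[
\angle(p,p')=\arccos\sum_a\sqrt{p_ap_a'}.
\]
This is the spherical distance between $\sqr{}p$ and $\sqrt{p'}$. It is therefore a metric, and it is at least $\|\sqrt p-\sqrt{p'}\|_2$.

A \emph{kernel} is a map $y\mapsto p(y)\in\cS(y)$. Let $\Omega\in[0,\infty]$ be the least constant for which some kernel satisfies
\begin{equation}\label{eq:Omega}
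\angle(p(y),p(y'))\le\Omega\|y-y'\|\quad\text{for all }y\ne y'\in\cY.
\end{equation}
The minimum is attained because $\prod_y\cS(y)$ is compact. Informally, $4\Omega^2$ is the smallest possible worst-case Fisher information of one message in a unit direction.

Let $\Phi$ be the standard normal distribution function. A Gaussian mechanism whose ratio of sensitivity to noise is $\mu$ has the privacy curve \cite{gdp}
\[
\delta_\mu(\epsilon)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).
\]

\begin{theorem}[Exact Privacy Budget]\label{thm:exact}
Fix a norm, an accuracy requirement with $0<\Omega<\infty$, and numbers $\eta>0$, $\epsilon\ge0$. Let $T\to\infty$ with $\Delta=\eta/\sqrt T$, and put $\mu=2\Omega\eta$.

(i) Let $p$ be a kernel satisfying \eqref{eq:Omega}. In each round, draw $A_t$ from $p(y_t)$, except that with probability $T^{-1/2}$ it is drawn uniformly. This protocol is $T^{-1/2}$-accurate and $(\epsilon,\delta_\mu(\epsilon)+o(1))$-DP.

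(ii) Every sequence of $o(1)$-accurate, $(\epsilon,\delta_T)$-DP protocols satisfies
\[
\liminf_{T\to\infty}\delta_T\ge\delta_\mu(\epsilon).
\]
This holds even if the updates are fixed and known to the protocol in advance.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

The scaling in Theorem~\ref{thm:exact} is the one in which the total privacy loss neither vanishes nor diverges. Part (i) is a central limit theorem. The main content is part (ii), which shows that a single memoryless mechanism is optimal at all values of $\epsilon$ simultaneously.

\subsection{Convergence Rate Analysis}
Under the variance requirement, the usual convergence bound for stochastic gradient descent increases with $\sigma^2$ \cite{source,ghadimi}. The radius plays the same role for biased quantizers, as we now show.

Let $\|\cdot\|_*$ be the dual norm. We assume the following:
\begin{itemize}
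\item The loss is smooth: $F(w+u)\le F(w)+\langle\nabla F(w),u\rangle+\frac L2\|u\|_*^2$.
\item The initial gap is bounded: $F(w^1)-\inf F\le G_f$.
\item The codebook $\{c_a\}$ is symmetric, with $\|c_a\|_*\le1$.
\end{itemize}
Write $[g]=\max_a\langle c_a,g\rangle$, and let $Q(g)$ attain this maximum. For example, with the $\ell_\infty$ norm and top-$k$ sign quantization, $[g]$ is the mean of the $k$ largest magnitudes in $g$.

\begin{proposition}[Convergence Rate]\label{prop:conv}
Let $w^{t+1}=w^t-\gamma c_{Q(z_t)}$ with $\gamma=\sqrt{2G_f/(LT)}$. If $\E\|z_t-\nabla F(w^t)\|\le\bar R$ for all $t$, then
\[
\frac1T\sum_{t=1}^T\E\,[\nabla F(w^t)]\le\sqrt{\frac{2LG_f}{T}}+2\bar R.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

To optimize either convergence bound, we should impose the strictest accuracy requirement that the privacy budget allows. By Theorem~\ref{thm:exact}, this amounts to evaluating $\Omega$.

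\section{Problem Formulation and Solutions}\label{s:problem}
For a step length $h>0$, the one-round design problem is
\[
(\mathrm{P}_1):\quad\omega(h)=\min_{\text{kernels }p}\ \sup_{\|y-y'\|\le h}\angle(p(y),p(y')).
\]
This minimum is also attained by compactness. Its constraints couple all codewords at all inputs, so it is hard to bound directly for an arbitrary quantizer.

\subsection{Problem Transformation}
An \emph{$h$-chain} is an irreducible reversible Markov chain $\sP$ on a finite subset of $\cY$, all of whose steps have length in $(0,h]$. We denote its stationary law by $\pi$ and regard $\sP$ as a self-adjoint operator on $L^2(\pi)$.

A \emph{potential} is a family of real functions $(U_a)_{a\in\cA}$ on the states such that, at every state $x$,
\begin{equation}\label{eq:pot}
\sum_ap_aU_a(x)\le0\quad\text{for all }p\in\cS(x).
\end{equation}
Treating $U_a$ as a diagonal matrix, we define
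\[
(\mathrm{P}_2):\quad\theta(h)=\inf_{\sP,\,U}\ \max_{a\in\cA}\ \lambda_{\max}(\sP-U_a),
\]
where the infimum is over $h$-chains and potentials.

\begin{theorem}[Solutions of Problems $(\mathrm{P}_1)$ and $(\mathrm{P}_2)$]\label{thm:dual}
For every accuracy requirement and every $h>0$,
\[
\cos\omega(h)=\theta(h),\qquad\omega(h)\le\Omega h,\qquad\lim_{h\to0}\frac{\omega(h)}h=\Omega.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

For the radius requirement, the potential can be removed. Let $V_a$ be the set of states $x$ such that $Q(z)=a$ for some $z$ with $\|z-x\|\le R$. Let $\sP_a=\mathbf 1_{V_a}\sP\,\mathbf 1_{V_a}$ be the chain killed on leaving $V_a$.

\begin{lemma}[Killed Chains]\label{lem:kill}
Under the radius requirement, if $(\sP,U)$ has objective value $\theta$ in $(\mathrm{P}_2)$, then every $\sP_a$ has operator norm at most $\theta$.
\end{lemma}
\begin{proof}
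See Appendix~\ref{app:dual}.
\end{proof}

To show that a good mechanism exists, it is therefore enough to find, for each chain, \emph{one} codeword that remains valid for a long time.

\subsection{Algorithm for a Finite Number of Rounds}
Let $\kappa\ge1$ be a constant such that every martingale difference sequence $(D_i)$ in $\R^d$ satisfies
\begin{equation}\label{eq:kappa}
\E\Big\|\sum_iD_i\Big\|^2\le\kappa^2\sum_i\E\|D_i\|^2.
\end{equation}
For the $\ell_p$ and Schatten-$p$ norms with $2\le p<\infty$, we can take $\kappa=\sqrt{p-1}$ by uniform smoothness \cite{bcl}. Comparing with $p=2\ln d$ shows that, for $d\ge3$, we can also take $\kappa=\sqrt{2e\ln d}$ for all $2\le p\le\infty$. This covers the per-coordinate and spectral norms.

By John's theorem \cite{john}, there are a Euclidean norm $|\cdot|\le\|\cdot\|$, vectors $v_i$ with $\|v_i\|=1$, and weights $\rho_i>0$ such that, in this Euclidean structure,
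\begin{equation}\label{eq:john}
\sum_i\rho_i\,v_i\otimes v_i=I,\qquad\sum_i\rho_i=d.
\end{equation}
Fix a maximal $\Delta$-separated subset of $\R^d$. Let $\mathrm{rd}(z)$ be its nearest point to $z$, with ties broken in a fixed order. Throughout, $\ell=\ln(e/\delta)$.

\begin{algorithm}[t]
\caption{Private quantization over $T$ rounds}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Quantizer $Q$, radius $R$, and $\Delta,\epsilon,\delta,T$
\STATE Let $p$ solve $(\mathrm{P}_1)$ for the radius requirement, with $h=\Delta$
\STATE $\sigma_0\leftarrow4\Delta\ell\sqrt{2\ln(2eT)}/\epsilon$
\FOR{$t=1,\dots,T$}
\STATE $Z_t\leftarrow\sigma_0\sum_i\sqrt{\rho_i}\,g_iv_i$ with fresh independent $g_i\sim\mathcal N(0,1)$
\STATE Send $A_t\sim p(\mathrm{rd}(y_t+Z_t))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Up to logarithms, the Gaussian noise in Algorithm~\ref{alg} is only what a \emph{single} round would need. It removes rare large privacy losses. The accumulation over rounds is controlled by the kernel $p$.

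\begin{theorem}[Near Optimality for Each Quantizer]\label{thm:finite}
Consider the radius requirement for any $Q$ and $R$. Let $T\ge1$, $0<\epsilon\le1$, and $0<\delta<1$.

(i) If some $0$-accurate protocol is $(\epsilon,\delta)$-DP, then
\[
T\omega(\Delta)^2\le\frac{\epsilon^2}4+2\ln\frac1{1-\delta}.
\]

(ii) If $T\omega(\Delta)^2\le\epsilon^2/(4000\,\ell)$, then Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP. Its messages satisfy $A_t=Q(z_t)$ for points $z_t$ with
\[
\E\|z_t-y_t\|\le R+\Delta+\kappa\sigma_0\sqrt d.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\subsection{Dependence on the Number of Bits}
We now bound the optimum for all quantizers at once.

\begin{theorem}[Square-Root Law]\label{thm:sqrt}
Consider the radius requirement with $R>0$ in any norm.

(i) Every $b$-bit quantizer has $\Omega\le9\kappa\sqrt{b+2}/R$.

(ii) If $4\le b\le4d$, some $b$-bit quantizer has $\Omega\ge\sqrt b/(34R)$.
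\end{theorem}
\begin{proof}
See Appendix~\ref{app:sqrt}.
\end{proof}

Part (i) makes no assumption on the shape of the quantization cells. Since $\omega(\Delta)\le\Omega\Delta$, it can be substituted into Theorem~\ref{thm:finite}(ii).

\begin{corollary}[Privatizing Any Quantizer]\label{cor}
Let $b\ge1$, $0<\epsilon\le1$, and $R=570\kappa\Delta\sqrt{T(b+2)\ell}/\epsilon$. For every $b$-bit quantizer, Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP and sends $A_t=Q(z_t)$ with
\begin{equation}\label{eq:cor}
\E\|z_t-y_t\|=O\Big(\frac{\kappa\Delta}{\epsilon}\Big(\sqrt{Tb\,\ell}+\ell\sqrt{d\ln(2T)}\Big)\Big).
\end{equation}
\end{corollary}

Ignoring logarithms, the first term dominates as soon as the total traffic $Tb$ reaches one bit per model parameter. For $\kappa=\tilde O(1)$, the gain over the better of the Gaussian and exponential mechanisms is then $\min\{\sqrt{d/b},\sqrt b\}$. This is $d^{1/4}$ at $b=\sqrt d$.

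\begin{remark}[Resulting Convergence Rate]
Let $y_t=\nabla F(w^t)$ and $\chi=\kappa\Delta\sqrt{b\ell}/\epsilon$. With $T=\lceil\sqrt{LG_f}/\chi\rceil$, Proposition~\ref{prop:conv} and \eqref{eq:cor} bound the average of $\E[\nabla F(w^t)]$ by
\[
\tilde O\bigg((LG_f)^{1/4}\Big(\frac{\kappa\Delta\sqrt b}{\epsilon}\Big)^{1/2}+\frac{\kappa\Delta\sqrt{b+d}}{\epsilon}\bigg).
\]
In the leading term, $\sqrt b$ replaces the $\sqrt d$ of the Gaussian mechanism and the $b$ of the exponential mechanism.
\end{remark}

\subsection{Complexity of Algorithm~\ref{alg}}
On a finite grid, $(\mathrm{P}_1)$ maximizes a minimum of concave affinities, so it is a convex program with $2^b$ variables per grid point. It does not depend on the data and can be solved before training. Its size is exponential in general, and we do not claim an efficient implementation for arbitrary quantizers.

\section{Analytical Results}\label{s:eval}
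\subsection{Sign Quantization}
Take $d=1$ and $Q(y)=\operatorname{sign}(y)$. A kernel must move through the angle $\pi/2$ as $y$ crosses $[-R,R]$. Moving at constant speed is optimal, so $\Omega=\pi/(4R)$, with
\begin{equation}\label{eq:sine}
\Pr[A=+1\mid y]=\frac12\Big(1+\sin\frac{\pi y}{2R}\Big),\quad|y|\le R.
\end{equation}
Under per-coordinate sensitivity, $T$ rounds in dimension $d$ form $dT$ scalar rounds. By Theorem~\ref{thm:exact}, the rule \eqref{eq:sine}, with a vanishing probability of a random sign, is asymptotically optimal among all protocols. Its parameter is $\mu=\pi\Delta\sqrt{dT}/(2R)$.

\subsection{Unbiased Quantization}
We return to the type of requirement studied in \cite{source}.

\begin{proposition}[Limit of Unbiased Designs]\label{prop:unb}
Let $\cY=[-D,D]^d$ with the $\ell_\infty$ norm and the variance requirement. Every codebook has $2\Omega\ge\sqrt d/\sigma$. For every integer $q>D^2/\sigma^2$, some codebook with $q+1$ levels per coordinate has
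\[
2\Omega\le\sqrt{d/(\sigma^2-D^2/q)}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:unb}.
\end{proof}

By Theorem~\ref{thm:exact}, no conditionally unbiased protocol is asymptotically more private than Gaussian noise of the same variance. Extra transmit power helps little once $q\gg D^2/\sigma^2$. Moreover, the factor $\sqrt d$ is unavoidable for unbiased designs, whereas Theorem~\ref{thm:sqrt} replaces it by $\kappa\sqrt b$ under the radius requirement.

\section{Conclusion}\label{s:concl}
We determined the optimal many-round privacy curve of quantized FL for every finite codebook, sensitivity norm, and convex per-round accuracy requirement. We then transformed the design problem into an eigenvalue problem. This gave both an optimal attack and a square-root law in the number of transmitted bits.

Our converses do not cover protocols that inspect individual records, or protocols whose accuracy holds only after errors cancel across rounds. We also do not know whether the one-round term $\sqrt d$ in \eqref{eq:cor} can be removed for the per-coordinate norm.

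\appendices
\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Constants in $O(\cdot)$ do not depend on $T$. The converse uses Theorem~\ref{thm:dual}, which is proved independently in Appendix~\ref{app:dual}.

\subsection{Achievability}
For each $T$, fix any pair of neighbors. Given the earlier messages, let $r,r'$ be the two laws of $A_t$. The squared Hellinger distance is jointly convex, so
\[
H_t:=\|\sqrt r-\sqrt{r'}\|_2^2\le\Omega^2\Delta^2=\mu^2/(4T).
\]
Put $u_a=\sqrt{r'_a/r_a}-1$. Since $r_a\ge2^{-b}T^{-1/2}$, we have $|u_a|=O(T^{-1/4})$. Under $r$, we have $\E u^2=H_t$ and $\E u=-H_t/2$. Hence the privacy loss $\ln(r_a/r_a')=-2\ln(1+u_a)$ has mean $2H_t$ and second moment $4H_t$, up to errors $O(T^{-5/4})$. Its third absolute moment is $O(T^{-5/4})$.

In round $t$, give the adversary an extra, conditionally independent observation. Its law is $\mathcal N(0,1)$ under the first neighbor and $\mathcal N(s_t,1)$ under the second, where $s_t^2=\mu^2/T-4H_t\ge0$. This can only weaken privacy.

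The augmented loss in round $t$ has conditional mean $\mu^2/(2T)$ and second moment $\mu^2/T$, with the same bounds on the errors and the third moment. Its conditional characteristic function at a fixed $\zeta$ is therefore
\[
\exp\big((\mathrm i\zeta-\zeta^2)\mu^2/(2T)\big)+O(T^{-5/4}).
\]
Conditioning successively shows that the total loss $\Lambda$ converges in law to $\mathcal N(\mu^2/2,\mu^2)$. The least admissible $\delta$ for this pair is $\E(1-e^{\epsilon-\Lambda})_+$, which tends to $\delta_\mu(\epsilon)$. The sequence of pairs was arbitrary, so (i) follows.

\subsection{Converse}
Fix $0<\mu_1<\mu$. By Theorem~\ref{thm:dual}, we can choose $h>0$ and $0<\omega<\omega(h)\le\pi/2$ such that
\[
\mu_0:=2\eta\omega/h>\mu_1.
\]
The same theorem gives an $h$-chain and a potential with $\lambda_{\max}(\sP-U_a)<\cos\omega$ for every $a$. The Perron eigenvectors $\phi_a$ are strictly positive and satisfy
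\begin{equation}\label{eq:super}
\sP\phi_a\le(\cos\omega+U_a)\phi_a.
\end{equation}
All of these objects stay fixed as $T$ grows.

\textit{Step 1: Subdividing the chain.} Let $m=\lceil h/\Delta\rceil$ and $\alpha=\omega/m$. Then $T=O(m^2)$ and
\begin{equation}\label{eq:lim}
T(1-\cos\alpha)\to\mu_0^2/8.
\end{equation}
Divide each edge $\{x,x'\}$ into $m$ equal steps. The new vertices lie in $\cY$, and we treat them as distinct even if they coincide as points. At the $i$-th vertex from $x$, define
\[
\phi_a=\frac{\phi_a(x)\sin(\omega-i\alpha)+\phi_a(x')\sin(i\alpha)}{\sin\omega}.
\]
This extension is bounded away from zero, and it changes by $O(1/m)$ along each small step.

To draw a random small step, draw $x\sim\pi$, then $x'\sim\sP(x,\cdot)$, and then $i$ uniformly from $\{0,\dots,m-1\}$. Take the step from vertex $i$ to vertex $i+1$. By reversibility, its two endpoints are exchangeable. Its first endpoint is an original state with probability $1/m$.

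Let $\tilde\sP$ be the conditional law of the second endpoint given the first. At a new vertex it is a symmetric step, so $\tilde\sP\phi_a=\phi_a\cos\alpha$. At an original state, \eqref{eq:super} gives
\begin{align*}
\tilde\sP\phi_a&=\frac{\phi_a\sin(\omega-\alpha)+(\sP\phi_a)\sin\alpha}{\sin\omega}\\
&\le\Big(\cos\alpha+\frac{\sin\alpha}{\sin\omega}\,U_a\Big)\phi_a.
\end{align*}

\textit{Step 2: The attack statistic.} Draw $T$ independent small steps $(x_t,x_t')$. The sequences $\mathbf x$ and $\mathbf x'$ are neighbors. Run the protocol on $\mathbf x$, and set
\[
\xi_t=\ln\phi_{A_t}(x_t)-\ln\phi_{A_t}(x_t').
\]
Write $\bar\E$ for expectation given $(\mathbf x,\mathbf A)$. The protocol does not see $\mathbf x'$. Under this conditioning, the $x_t'$ are thus independent with laws $\tilde\sP(x_t,\cdot)$. The $\xi_t$ are conditionally independent, they satisfy $|\xi_t|=O(1/m)$, and
\[
\bar\E e^{-\xi_t}\le\cos\alpha+J_t.
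\]
Here $J_t=U_{A_t}(x_t)\sin\alpha/\sin\omega$ if $x_t$ is an original state, and $J_t=0$ otherwise. Expanding the exponential yields
\begin{equation}\label{eq:drift}
\bar\E\xi_t\ge1-\cos\alpha+\tfrac12\bar\E\xi_t^2-J_t-O(m^{-3}).
\end{equation}

\textit{Step 3: Using accuracy.} The expected number of rounds with an original state is $T/m=O(m)$. In such a round, $|J_t|=O(1/m)$. By \eqref{eq:pot} and $\beta$-accuracy, the mean of $J_t$ given $\mathbf x$ and the earlier messages is at most $O(\beta/m)$. The corresponding martingale differences have total variance $O(1/m)$. Since $\beta\to0$, we get
\[
\sum_tJ_t\le o_P(1),
\]
where $o_P(1)$ denotes a term that tends to zero in probability.

Let $V=\sum_t\bar\E\xi_t^2=O(1)$ and $\tau^2=(\mu_0^2-\mu_1^2)/4$. Summing \eqref{eq:drift}, and using \eqref{eq:lim} and the inequality of arithmetic and geometric means, we obtain
\begin{align}
\sum_t\bar\E\xi_t&\ge\frac{\mu_1^2}8+\frac{V+\tau^2}2-o_P(1)\nonumber\\
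&\ge\frac{\mu_1}2\sqrt{V+\tau^2}-o_P(1).\label{eq:snr}
\end{align}
The protocol can influence $V$, but the ratio of signal to noise in \eqref{eq:snr} is bounded below for every value of $V$.

\textit{Step 4: The test.} Draw $g\sim\mathcal N(0,1)$ independently, and define
\[
S=\frac{\sum_t\xi_t+\tau g}{\sqrt{\sum_t\xi_t^2+\tau^2}}.
\]
The sum $\sum_t\xi_t^2$ has conditional variance $O(Tm^{-4})$, so it equals $V+o_P(1)$. At new vertices, $\bar\E e^{-\xi_t}=\cos\alpha$ implies $\bar\E\xi_t=O(m^{-2})$. At original states, $\bar\E\xi_t=O(1/m)$. Hence $\sum_t(\bar\E\xi_t)^2=o_P(1)$, and the numerator of $S$ has conditional variance $V+\tau^2-o_P(1)$.

This variance is at least $\tau^2$, and $\sum_t\bar\E|\xi_t|^3=O(1/m)$. The Berry--Esseen theorem and \eqref{eq:snr} now give, for every real $c$,
\begin{equation}\label{eq:test}
\liminf_{T\to\infty}\Pr[S>c]\ge\Phi(\mu_1/2-c).
\end{equation}

Let $\Pr'$ refer to running the protocol on $\mathbf x'$ and computing the same $S$. By exchangeability, $\Pr'[S>c]=\Pr[S<-c]$. By \eqref{eq:test}, its limit superior is at most $\Phi(-\mu_1/2-c)$.

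For fixed $(\mathbf x,\mathbf x',g)$, the event $\{S>c\}$ depends only on the transcript. Applying DP and averaging gives
\[
\delta_T\ge\Pr[S>c]-e^\epsilon\,{\Pr}'[S>c].
\]
With $c=\epsilon/\mu_1$, we get $\liminf\delta_T\ge\delta_{\mu_1}(\epsilon)$. Letting $\mu_1\uparrow\mu$ proves (ii). \qed

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}
The function $[\cdot]$ is $1$-Lipschitz, so $\langle c_{Q(z)},g\rangle\ge[g]-2\|z-g\|$. With $g_t=\nabla F(w^t)$, smoothness gives
\[
F(w^{t+1})\le F(w^t)-\gamma[g_t]+2\gamma\|z_t-g_t\|+L\gamma^2/2.
\]
Take expectations, sum over $t$, and divide by $\gamma T$. The result is $G_f/(\gamma T)+L\gamma/2+2\bar R$, which equals the stated bound. \qed

\section{Proof of Theorem~\ref{thm:dual} and Lemma~\ref{lem:kill}}\label{app:dual}
\textit{Weak duality.} Let $p$ solve $(\mathrm{P}_1)$, and put $f_a=\sqrt{p_a}$. For any $(\sP,U)$, condition \eqref{eq:pot} gives
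\[
\cos\omega(h)\le\sum_a\langle f_a,\sP f_a\rangle_\pi\le\sum_a\langle f_a,(\sP-U_a)f_a\rangle_\pi.
\]
Since $\sum_a\|f_a\|_\pi^2=1$, it follows that $\cos\omega(h)\le\theta(h)$.

\textit{Strong duality.} Fix $\theta>\cos\omega(h)\ge0$. No kernel has affinity at least $\theta$ on all pairs of distinct points at distance at most $h$. By compactness, this is already impossible on a finite graph of such pairs. It is then impossible on one connected component of that graph, which we fix.

Let $q=(q_a(x))$ range over nonnegative arrays on this component with total sum $1$. Write $n(x)=\sum_aq_a(x)$. For each edge, define the concave function
\[
\Gamma_{xx'}(q)=\sum_a\sqrt{q_a(x)q_a(x')}-\frac\theta2\big(n(x)+n(x')\big).
\]
Let $\nu$ range over symmetric probability measures on the directed edges, and let $\tilde U$ range over families satisfying \eqref{eq:pot}. Put
\[
\Gamma(q;\nu,\tilde U)=\sum_{x,x'}\nu(x,x')\Gamma_{xx'}(q)-\sum_{x,a}\tilde U_a(x)q_a(x).
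\]
We claim that $\inf_{\nu,\tilde U}\Gamma<0$ for every $q$.

\textit{Case 1:} Some $q(x)$ lies outside the closed convex cone generated by $\cS(x)$. A separating hyperplane gives a $\tilde U(x)$ satisfying \eqref{eq:pot} with $\sum_a\tilde U_a(x)q_a(x)>0$. Scaling it sends $\Gamma$ to $-\infty$.

\textit{Case 2:} Every $q(x)$ lies in its cone. Suppose that all $\Gamma_{xx'}(q)\ge0$. Then $n(x)=0$ forces $n(x')=0$ at each adjacent state, so connectivity gives $n>0$ everywhere. The distributions $q(x)/n(x)$ belong to $\cS(x)$. Their affinity on each edge is at least
\[
\theta\,\frac{n(x)+n(x')}{2\sqrt{n(x)n(x')}}\ge\theta,
\]
which contradicts the choice of the graph. Hence some $\Gamma_{xx'}(q)$ is negative, and the claim follows.

The infimum is upper semicontinuous in $q$, so its maximum over the compact simplex is negative. The function $\Gamma$ is continuous, concave in $q$, and linear in $(\nu,\tilde U)$. Sion's minimax theorem \cite{sion} therefore gives one pair $(\nu,\tilde U)$ with $\max_q\Gamma<0$. After a small perturbation, $\nu$ is positive on every edge.

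Let $\pi$ be the marginal of $\nu$. Set $\sP(x,x')=\nu(x,x')/\pi(x)$ and $U_a=\tilde U_a/\pi$. These form an $h$-chain and a potential. For a nonzero $f\ge0$, take $q_a$ proportional to $f^2$ and all other entries of $q$ equal to zero. We obtain
\[
\langle f,(\sP-U_a)f\rangle_\pi<\theta\|f\|_\pi^2.
\]
The top eigenvector of $\sP-U_a$ is nonnegative, so $\lambda_{\max}(\sP-U_a)<\theta$ for every $a$. Thus $\theta(h)\le\cos\omega(h)$.

\textit{The limit.} The bound $\omega(h)\le\Omega h$ follows from \eqref{eq:Omega}. Conversely, let $p^h$ solve $(\mathrm{P}_1)$. Subdividing a segment gives
\[
\angle(p^h(y),p^h(y'))\le\frac{\omega(h)}h\big(\|y-y'\|+h\big).
\]
Take a cluster point of $p^h$ in $\prod_y\cS(y)$ along a sequence attaining $\liminf_{h\to0}\omega(h)/h$. It satisfies \eqref{eq:Omega} with this constant, which proves the limit.

\textit{Proof of Lemma~\ref{lem:kill}.} If $x\in V_a$, the point mass at $a$ belongs to $\cS(x)$, so $U_a(x)\le0$. The operator $\sP_a$ is self-adjoint with nonnegative entries. Its norm is thus the supremum of $\langle f,\sP f\rangle_\pi$ over $f\ge0$ supported on $V_a$ with $\|f\|_\pi\le1$. For such $f$,
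\[
\langle f,\sP f\rangle_\pi\le\langle f,(\sP-U_a)f\rangle_\pi\le\theta,
\]
where we used $\theta\ge0$ from weak duality. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\textit{Part (i).} Take a $\Delta$-chain and a potential with objective value $\theta$. For a transcript $\mathbf a$ and a sequence $\mathbf x$ of states, put $f_{\mathbf a}(\mathbf x)=\sqrt{\Pr[\mathbf a\mid\mathbf x]}$. By accuracy, $f_{\mathbf a}$ vanishes outside $\prod_tV_{a_t}$.

Draw $\mathbf x\sim\pi^{\otimes T}$, and obtain $\mathbf x'$ by one step of $\sP^{\otimes T}$. By Lemma~\ref{lem:kill}, the expected affinity of the two transcript laws is
\[
\sum_{\mathbf a}\Big\langle f_{\mathbf a},\Big(\bigotimes_t\sP_{a_t}\Big)f_{\mathbf a}\Big\rangle\le\theta^T\sum_{\mathbf a}\|f_{\mathbf a}\|^2=\theta^T.
\]
By \cite{kov}, two laws that satisfy the DP inequality in both directions are a common post-processing of
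\[
\Big(\delta,\ \frac{(1-\delta)e^\epsilon}{1+e^\epsilon},\ \frac{1-\delta}{1+e^\epsilon},\ 0\Big)
\]
and its reversal. Their affinity is therefore at least $(1-\delta)/\cosh(\epsilon/2)\ge(1-\delta)e^{-\epsilon^2/8}$. By Theorem~\ref{thm:dual}, the same lower bound holds for $\cos^T\omega(\Delta)$. The inequality $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$ gives (i).

\textit{Part (ii).} We have $\|\mathrm{rd}(z)-z\|\le\Delta$. By \eqref{eq:kappa} and \eqref{eq:john}, we also have $\E\|Z_t\|^2\le\kappa^2\sigma_0^2d$. This proves the accuracy bound.

For privacy, fix a history, and let $r,r'$ be the laws of $A_t$ under two neighbors. With the same value of $Z_t$, the two rounded points are within $3\Delta$ of each other. The triangle inequality and joint convexity give
\begin{equation}\label{eq:hell}
\|\sqrt r-\sqrt{r'}\|_2^2\le9\,\omega(\Delta)^2.
\end{equation}
By \eqref{eq:john}, the laws $r,r'$ are also a common post-processing of two standard Gaussians whose means are at Euclidean distance $s\le\Delta/\sigma_0$. In particular, they have the same support.

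Let $\lambda=4\ell/\epsilon\ge2$. For all $u\ge0$,
\begin{equation}\label{eq:elem}
u^\lambda-1-\lambda(u-1)\le26\lambda^2(\sqrt u-1)^2+2(u^\lambda-e)_+.
\end{equation}
Indeed, for $u\le e^{2/\lambda}$, Taylor's theorem bounds the left side by $\frac12e^2\lambda^2(u-1)^2$, and $\frac12e^2(\sqrt e+1)^2<26$. For larger $u$, the left side is at most $u^\lambda\le2(u^\lambda-e)$.

Apply \eqref{eq:elem} to $u=r_A/r_A'$ with $A\sim r'$. Put $k=2\ln(2eT)$, so that $\lambda^2s^2\le1/k$. The function $(u^\lambda-e)_+$ is convex. By data processing, with $g\sim\mathcal N(0,1)$,
\begin{align*}
\E(u^\lambda-e)_+&\le\E\big[e^{\lambda sg}\,\mathbf 1\{\lambda sg>1\}\big]\\
&\le e^{1-k}\,\E e^{k\lambda sg}\le e^{1-k/2}=\frac1{2T}.
\end{align*}
Together with \eqref{eq:hell}, this gives $\E u^\lambda\le1+234\lambda^2\omega(\Delta)^2+1/T$ for every history.

Let $\mathcal L$ be the likelihood ratio of the two transcripts. Multiplying over rounds, its $\lambda$-th moment under the second neighbor is at most
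\[
\exp\big(234\lambda^2T\omega(\Delta)^2+1\big)\le e^{\ell+1}.
\]
Since $(\lambda-1)\epsilon\ge2\ell$, Markov's inequality under the first neighbor gives $\Pr[\mathcal L>e^\epsilon]\le e^{1-\ell}=\delta$. This implies $(\epsilon,\delta)$-DP. \qed

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}
\textit{Part (i).} Take an $h$-chain and a potential with objective value $\theta$. Let $X_0,\dots,X_{s+1}$ be a stationary trajectory, where $s\ge1$. We first bound its displacement by the method of \cite{npss}.

Let $v(x)=\E[X_1-X_0\mid X_0=x]$, and define
\[
D_i=X_{i+1}-X_i-v(X_i),\quad D_i'=X_{i-1}-X_i-v(X_i).
\]
These vectors have norm at most $2h$. The sequence $D_1,\dots,D_s$ is a martingale difference sequence. By reversibility, so is $D_s',\dots,D_1'$. Summing $X_{i+1}-X_{i-1}=D_i-D_i'$ gives
\[
2\|X_j-X_0\|\le\Big\|\sum_{i=1}^jD_i\Big\|+\Big\|\sum_{i=1}^jD_i'\Big\|+2h.
\]
By \eqref{eq:kappa} and Doob's inequality, the maximum of the first term over $j\le s$ has $L^2$ norm at most $4\kappa h\sqrt s$. The second sum is a difference of two partial sums of the reversed martingale, so the corresponding bound is $8\kappa h\sqrt s$. Therefore,
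\[
\E\max_{j\le s}\|X_j-X_0\|^2\le49\kappa^2h^2s.
\]

For small $h$, take $s=\lfloor R^2/(98\kappa^2h^2)\rfloor$. With probability at least $1/2$, the points $X_0,\dots,X_s$ are all within $R$ of $X_0$, and so they all lie in $V_{Q(X_0)}$. Let $C_a$ be the set of states with $Q(x)=a$. By Lemma~\ref{lem:kill} and the Cauchy--Schwarz inequality,
\[
\frac12\le\sum_a\langle\mathbf 1_{C_a},\sP_a^s\mathbf 1\rangle_\pi\le\theta^s\sum_a\sqrt{\pi(C_a)}\le\theta^s\,2^{b/2}.
\]
Theorem~\ref{thm:dual} now gives $\cos^s\omega(h)\ge2^{-1-b/2}$, and hence $s\,\omega(h)^2\le(b+2)\ln2$. Letting $h\to0$, we obtain
\[
\Omega^2\le98\ln2\cdot\kappa^2(b+2)/R^2\le81\kappa^2(b+2)/R^2.
\]

\textit{Part (ii).} Let $k=\lfloor b/4\rfloor\ge b/8$, and let $\mathcal B$ be the unit ball of a $k$-dimensional subspace. Choose an $R$-net $\{c_a\}$ of $6R\mathcal B$ with at most $13^k\le2^b$ points. Let $Q$ map each vector to a nearest codeword. If $y\in6R\mathcal B$ and $\|z-y\|\le R$, then $\|c_{Q(z)}-y\|\le3R$.

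Let $p$ satisfy \eqref{eq:Omega}, and put $\psi(y)=\sum_ap_a(y)c_a$. This map is Lipschitz, and $\|\psi(y)-y\|\le3R$ on $6R\mathcal B$. For $w\in3R\mathcal B$, the map $y\mapsto w+y-\psi(y)$ sends $6R\mathcal B$ into itself. By Brouwer's theorem, $\psi(6R\mathcal B)\supseteq3R\mathcal B$. The area formula then shows that $|\det\psi'|\ge2^{-k}$ on a set of positive measure.

Choose a point $y$ of this set at which all $f_a=\sqrt{p_a}$ are differentiable within the subspace. Apply \eqref{eq:john} to the subspace, with $k$ in place of $d$. The sum of the singular values of $\psi'(y)$ is at least $k/2$. Since $\sum_af_a\nabla f_a=0$,
\begin{equation}\label{eq:cr}
\psi'(y)=2\sum_af_a\,(c_a-y)\otimes\nabla f_a.
\end{equation}
That sum is therefore at most $6R(\sum_a|\nabla f_a|^2)^{1/2}$. Finally,
\[
\sum_a|\nabla f_a|^2=\sum_i\rho_i\sum_a(\partial_{v_i}f_a)^2\le k\Omega^2.
\]
Hence $\Omega\ge\sqrt k/(12R)\ge\sqrt b/(34R)$. \qed

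\section{Proof of Proposition~\ref{prop:unb}}\label{app:unb}
We may assume $\Omega<\infty$. For an unbiased kernel, \eqref{eq:cr} holds almost everywhere with $\psi'=I$ in the standard coordinates. Taking the trace and using the Cauchy--Schwarz inequality gives
\[
d\le2\sigma\sqrt d\,\Big(\sum_a\|\nabla f_a\|_2^2\Big)^{1/2}.
\]
For $v$ uniform on $\{-1,1\}^d$, the last sum equals $\E\sum_a(\partial_vf_a)^2\le\Omega^2$. This proves the lower bound.

For the upper bound, we use the encoding of \cite{pbm}. Let $c=\sigma\sqrt q>D$. For each coordinate $j$, independently send
\[
k_j\sim\mathrm{Binomial}\Big(q,\ \frac12+\frac{y_j}{2c}\Big),
\]
and decode it as $c(2k_j/q-1)$. The result is unbiased, with variance $(c^2-y_j^2)/q\le\sigma^2$. Its Fisher information is $q/(c^2-y_j^2)$. Fisher information adds over independent coordinates, so it is at most $d/(\sigma^2-D^2/q)$ in every direction with $\|v\|_\infty\le1$. The speed of $\sqrt p$ on the sphere is half the square root of the Fisher information. Integrating along segments gives the claim. \qed

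\end{document}
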